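\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{On the complexity of sampling Gaussian mixtures\\ with equal variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of sampling a mixture of unit-variance Gaussians on~$\R^d$ from exact evaluations of its logdensity and gradient is studied. These mixtures are the standard example of tractable multimodality. It is shown that they are intractable for every algorithm when the number of components is unrestricted. For centres in a ball of radius~$R$ with~$\ln d\ll R^2\ll d$, the optimal number of evaluations is~$\exp((1/8+o(1))R^2)$. The exponent is also identified for~$R^2\gg d$, and within a factor~$6/5$ in between. For centres in an arbitrary convex set, polynomial complexity is characterized by a capacity of the set. For~$K$ components, the optimal dependence on~$K$ is shown to be essentially linear. The lower bounds hold even though the targets are real analytic, so that every evaluation depends on every mode.
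\end{abstract}

\section{Introduction}
Gaussian mixtures are the usual test case for nonlogconcave sampling, and the literature suggests that their difficulty is decided by whether the components share a variance. For unequal variances, tempering can mix exponentially slowly~\cite{wsh2}, and targets that resemble such mixtures defeat all algorithms~\cite{chak,glr}. For equal variances, there are strong positive results. Tempering mixes rapidly on the two-component examples of~\cite{wsh1}. In general, it has complexity polynomial in the dimension, the size of the centres and the inverse of the smallest weight~\cite{glr}. If all centres have the same norm, then annealed Langevin Monte Carlo has polynomial complexity regardless of the number of components~\cite{gtc}.

After rescaling, the equal variance targets are the measures~$\mu(dx)=Z^{-1}F(x)dx$ with
\begin{equation}\label{set}
F=e^{-U}=\sum_{i=1}^K w_i\varphi_{a_i},\qquad \varphi_a(x)=(2\pi)^{-d/2}e^{-|x-a|^2/2},
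\end{equation}
where the weights~$w_i>0$, their sum~$Z$ and the centres~$a_i\in\R^d$ are unknown, and~$(U,\nabla U)$ may be evaluated at chosen points. Chak~\cite[Section~5.1]{chak} points out that~$K$ is exponentially large in some applications. He shows that if the centres lie in a ball of radius~$R\leq c\sqrt d$, then a flattened version of~$\mu$ is a good importance sampling proposal for any~$K$, provided that the largest weight is not too small. Whether this proposal can be sampled efficiently for the targets~\eqref{set} is not settled there. The general guarantees that do not involve~$K$ or the weights are exponential in~$R^2$, through the bound~$e^{4R^2}$ on the Poincar\'e constant~\cite{bgmz} (see also~\cite{ccn}), or at least exponential in~$d$~\cite{hz,vck}.

Known lower bounds do not indicate whether such a cost is necessary. The exponential bounds in~\cite{chak,glr,hz} modify a reference density on a small region, so that evaluations elsewhere carry no information. No such modification exists within~\eqref{set}, because~$F$ is analytic. Indeed, if one component is added to a known mixture, then a single exact evaluation at any point reveals its centre. The lower bounds for Gaussian targets in~\cite{cdlln} do concern analytic densities, but they are at most linear in~$d$.

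\subsection{Summary of results}
For a compact set~$A\subset\R^d$, let~$Q(A)$ be the least~$N\geq1$ with the following property. There is a randomized adaptive algorithm which, for every~$F$ as in~\eqref{set} with centres in~$A$, makes at most~$N$ exact evaluations of~$(U,\nabla U)$ and returns a point whose law is within total variation~$1/4$ of~$\mu$. The algorithm may depend on~$A$, and computation between evaluations is unrestricted. Let~$Q_K(A)$ be the same quantity for mixtures with at most~$K$ components.

The main result is Theorem~\ref{ball} on the Euclidean ball~$B_R$. It implies
\begin{equation}\label{small}
\ln Q(B_R)=\frac{R^2}{8}+O\Big(\frac{R^4}{d}+\ln (2d)\Big)\qquad\text{for }R^2\leq d.
\end{equation}
Thus complexity polynomial in~$d$ is possible if and only if~$R=O(\sqrt{\ln d})$, and the complexity is exponential in~$d$ at~$R=c\sqrt d$ for every~$c>0$. In particular, the blessing of dimensionality of~\cite{chak} does not yield polynomial guarantees for~\eqref{set}, and the guarantee of~\cite{gtc} for the sphere does not extend to the ball. When~$t=R^2/d\to\infty$, the theorem gives
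\begin{equation}\label{large}
\ln Q(B_R)=\frac d2\Big(\ln\frac{t}{\ln t}+o(1)\Big)+O(\ln(d+R)).
\end{equation}
For fixed~$t$, the upper and lower exponents are explicit. They coincide for infinitely many~$t$ and never differ by more than a factor~$6/5$. Closing this last gap is left open.

Two further results follow from the same arguments. For any convex~$A\subset B_R$, Theorem~\ref{convex} places~$Q(A)$ between~$\sqrt{D(A)}$ and~$D(A)$, up to factors polynomial in~$d$ and~$R$, where
\begin{equation}\label{Ddef}
D(A)^{-1}=\min_{\pi}\iint e^{-|a-b|^2/8}\,\pi(da)\pi(db)
\end{equation}
and~$\pi$ ranges over the probability measures on~$A$. For~$K$ components with arbitrary weights, Theorem~\ref{count} shows that~$K\cdot\mathrm{poly}(d,R)$ evaluations suffice, and that order~$K^{1-\epsilon}$ evaluations are necessary already when~$d$ and~$R$ are of order~$\ln K$.

The idea of the lower bounds is as follows. Take~$n$ well-separated centres and let~$\psi_i=\sqrt{\varphi_{a_i}}$. For~$j\neq l$, the product~$\psi_j\psi_l$ is a unit-variance Gaussian centred at a midpoint, with the very small mass~$e^{-|a_j-a_l|^2/8}$. Consider the target
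\begin{equation*}
\psi_i^2+\textstyle\sum_{j\neq l}w_{jl}\psi_j\psi_l,
\end{equation*}
with a hidden index~$i$ and random coefficients~$w_{jl}$ that fluctuate on the scale one. Almost all of the mass belongs to~$\psi_i^2$. However, on any set of far fewer than~$n/d$ points and for most~$i$, the function~$\psi_i$ agrees to first order with two small linear combinations of the~$\psi_j$ that use disjoint sets of indices. The product of these combinations has only off-diagonal terms. Hence the effect of the dominant mode on the evaluations is reproduced exactly by a change in~$(w_{jl})$ that is too small to detect.

The upper bounds are attained by a random walk Metropolis chain with one additional state, which is connected to~$\R^d$ through a reference density. Tempered levels are inserted when~$K$ is bounded. Only values of~$U$ are used.

Section~\ref{intr} contains the general lower bound and Section~\ref{impl} contains the sampler. In Section~\ref{appl}, the two are compared in the three settings above.

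\paragraph*{Notation}
The letters~$c,C$ denote positive absolute constants that may change between appearances. The ball~$B_R$ is closed and centred at the origin. The minimum of two numbers or functions is written~$f\wedge g$, and~$[n]=\{1,\dots,n\}$. For~$k\geq 2$ and points~$a_1,\dots,a_k$ with average~$\bar a$, expanding the squares gives
\begin{equation}\label{prod}
\prod_{r=1}^k\varphi_{a_r}^{1/k}=\omega(a_1,\dots,a_k)\,\varphi_{\bar a},\qquad
\omega(a_1,\dots,a_k):=\exp\Big(-\frac1{2k}\sum_{r=1}^k|a_r-\bar a|^2\Big).
\end{equation}
In particular,~$\omega(a,b)=e^{-|a-b|^2/8}$.

\section{Intractability}\label{intr}
The construction is carried out with products of~$k\geq2$ factors. The case~$k=2$ suffices for~\eqref{small}, whereas~\eqref{large} uses~$k$ of order~$\ln t$.

\subsection{Interpolation and adaptive observations}
The first lemma supplies the linear combinations with disjoint supports. It rests on the exchangeability argument for leverage scores, as used for example in~\cite{clmmps}.

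\begin{lemma}\label{interp}
Let~$v_1,\dots,v_n\in\R^m$ with~$n\geq220k^2m$. For all but at most~$n/20$ indices~$i\in[n]$, there exist~$c^{(1)},\dots,c^{(k)}\in\R^n$ with pairwise disjoint supports such that
\begin{equation*}
v_i=\textstyle\sum_jc^{(r)}_jv_j,\qquad |c^{(r)}|^2\leq1/10\qquad\forall r\in[k].
\end{equation*}
\end{lemma}
\begin{proof}
Choose~$i\in[n]$ uniformly, then choose disjoint sets~$S_1,\dots,S_k\subset[n]\setminus\{i\}$ of size~$\lfloor(n-1)/k\rfloor$ uniformly. Fix~$r$ and let~$T=S_r\cup\{i\}$. Then~$|T|\geq n/k$ and, given~$T$, the index~$i$ is uniform on~$T$. Let~$P$ be the orthogonal projection of~$\R^T$ onto~$\{(v_j\cdot z)_{j\in T}:z\in\R^m\}$. Its trace is at most~$m$, so~$\P(P_{ii}>1/11)\leq11mk/n$.

The~$i^{\rm th}$ column of~$I-P$ is orthogonal to the range of~$P$, which means~$v_i=\sum_{j\in T}P_{ij}v_j$. If~$P_{ii}\leq1/11$, then setting~$c_j^{(r)}=P_{ij}/(1-P_{ii})$ for~$j\in S_r$ represents~$v_i$. Since~$\sum_jP_{ij}^2=P_{ii}$, it also gives~$|c^{(r)}|^2=P_{ii}/(1-P_{ii})\leq1/10$. This succeeds for all~$r$ with probability at least~$1-11mk^2/n\geq19/20$, which implies the assertion.
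\end{proof}

The second lemma states that an adaptive observer cannot detect a perturbation as long as it can be explained by a small shift of Gaussian noise. The shift is allowed to depend on the observations. Sequential Gaussian conditioning of this kind is familiar from lower bounds for matrix-vector queries~\cite{ser}.

\begin{lemma}\label{adapt}
Let~$g$ be a standard Gaussian vector in~$\R^p$. For~$j\in[m]$, let~$(u_j,b_j)\in\R^p\times\R$ be a measurable function of~$y_1,\dots,y_{j-1}$. Let~$\P_0$ and~$\P_1$ be the laws of~$y\in\R^m$ under the respective recursions
\begin{equation*}
y_j=u_j\cdot g,\qquad\qquad y_j=u_j\cdot g+b_j.
\end{equation*}
Let~$\mathcal G$ be the set of~$y$ for which some~$h\in\R^p$ with~$|h|\leq1/10$ satisfies~$u_j\cdot h=b_j$ for all~$j\in[m]$. For any measurable~$S\subset\R^m$, it holds that
\begin{equation*}
\P_1(S)\leq\P_0(S)+\P_0(\mathcal G^c)+1/20.
\end{equation*}
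\end{lemma}
\begin{proof}
Let~$\tau$ be the largest~$j\in\{0,\dots,m\}$ for which the first~$j$ equations have a solution~$h_j$ of norm at most~$1/10$. The event~$\{\tau\geq j\}$ is determined by~$y_1,\dots,y_{j-1}$. By Gram--Schmidt, write~$u_j=\sum_{l<j}\alpha_lu_l+\sigma e_j$, where~$e_j$ is zero or a unit vector orthogonal to~$u_1,\dots,u_{j-1}$.

Under either recursion, induction on~$j$ shows that, given~$y_1,\dots,y_{j-1}$, the component of~$g$ orthogonal to~$u_1,\dots,u_{j-1}$ is standard Gaussian. On~$\{\tau\geq j\}$, the quantity~$y_j-\sum_{l<j}\alpha_ly_l$ equals~$\sigma e_j\cdot g$ under the first recursion and~$\sigma e_j\cdot(g+h_j)$ under the second. The relative entropy between the two conditional laws of~$y_j$ is therefore~$(e_j\cdot h_j)^2/2$.

Since~$e_j$ lies in the span of~$u_1,\dots,u_j$, it holds that~$e_j\cdot h_j=e_j\cdot h_\tau$ for~$j\leq\tau$. Hence~$\sum_{j\leq\tau}(e_j\cdot h_j)^2\leq1/100$. By the chain rule and Pinsker's inequality, the two laws of~$(y_1,\dots,y_\tau)$ are within total variation~$1/20$. The event~$S\cup\mathcal G^c$ is determined by this stopped sequence, because~$\mathcal G=\{\tau=m\}$. This concludes the proof.
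\end{proof}

\subsection{Main estimates}
\begin{theorem}\label{lower}
Let~$n\geq k\geq2$ and~$a_1,\dots,a_n\in\R^d$. Let~$\mathcal I$ be the set of~$k$-tuples of distinct elements of~$[n]$. For~$I\in\mathcal I$, let~$\bar a_I$ and~$\omega_I$ be the average and the value of~$\omega$ for the corresponding points. Let~$L=\sqrt{2\ln(40n^k)}$ and assume
\begin{equation}\label{light}
\textstyle\sum_{I\in\mathcal I}\omega_I\leq1/(100L).
\end{equation}
The finite set~$A_0=\{a_i:i\in[n]\}\cup\{\bar a_I:I\in\mathcal I\}$ satisfies
\begin{equation*}
Q(A_0)>\frac{n}{220k^2(d+1)}.
\end{equation*}
\end{theorem}
\begin{remark}\label{lowrem}
\begin{enumerate}[label=(\roman*)]
\item\label{heavy} The algorithm knows~$A_0$, so only the weights are hidden. In every target on which the proof requires it to be correct, one component carries at least~$50/51$ of the mass.
\item If each evaluation returns all derivatives of~$U$ up to order~$r$, then the same proof applies with~$d+1$ replaced by~$\binom{d+r}{r}$.
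\end{enumerate}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{lower}]
Suppose that a valid algorithm makes~$N\geq 1$ evaluations, and that~$m=(d+1)N$ satisfies~$n\geq220k^2m$. Let~$\psi_i=\varphi_{a_i}^{1/k}$. For~$I=(i_1,\dots,i_k)\in\mathcal I$, let~$\psi_I=\prod_r\psi_{i_r}$, which equals~$\omega_I\varphi_{\bar a_I}$ by~\eqref{prod}. With~$g$ a standard Gaussian vector in~$\R^{\mathcal I}$, define
\begin{equation*}
F_0=\textstyle\sum_{I\in\mathcal I}(L+g_I)\psi_I,\qquad\qquad F_i=F_0+\varphi_{a_i}\quad(i\in[n]).
\end{equation*}
Regard the algorithm as receiving~$(F,\nabla F)$ at each point, and extend it arbitrarily to nonpositive values of~$F$. Let~$X$ be its output and let~$\P_i$ denote probability when it is run on~$F_i$. Define
\begin{equation*}
\mathcal D_i=\big\{x\in\R^d:\#\{j\in[n]:\varphi_{a_j}(x)\geq\varphi_{a_i}(x)\}<k\big\}.
\end{equation*}
The average of~$\P_i(X\in\mathcal D_i)$ is now bounded in two incompatible ways.

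At each point outside~$\mathcal D_i$, there is~$I\in\mathcal I$ with~$\varphi_{a_i}\leq\psi_I$. Thus~\eqref{light} gives~$\int_{\mathcal D_i}\varphi_{a_i}\geq0.99$. With probability at least~$1-2n^ke^{-L^2/2}=19/20$, it holds that~$\max_I|g_I|<L$. On this event,~$F_i$ is a mixture with centres in~$A_0$ and total mass at most~$1.02$, so that its normalization gives~$\mathcal D_i$ probability at least~$0.97$. Validity of the algorithm implies
\begin{equation}\label{big}
\P_i(X\in\mathcal D_i)\geq0.95\cdot(0.97-0.25)>1/2\qquad\forall i\in[n].
\end{equation}

For the opposite bound, condition on the internal randomness of the algorithm. It then applies adaptively chosen linear functionals~$\ell_1,\dots,\ell_m$ to~$F$, namely the values and partial derivatives at~$N$ points. After subtracting the known numbers~$L\sum_I\ell_j\psi_I$, the answers under~$F_0$ and~$F_i$ follow the recursions of Lemma~\ref{adapt} with
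\begin{equation*}
u_j=(\ell_j\psi_I)_{I\in\mathcal I},\qquad b_j=\ell_j\varphi_{a_i}.
\end{equation*}
Let~$\mathcal G_i$ be the corresponding set~$\mathcal G$. Fix any sequence~$y$ of answers, which fixes the functionals, and apply Lemma~\ref{interp} to~$v_l=(\ell_j\psi_l)_{j\in[m]}$,~$l\in[n]$. If~$i$ is not exceptional, then each function~$\sum_lc_l^{(r)}\psi_l$ has the same value and gradient as~$\psi_i$ at all~$N$ points. By the product rule, the function
\begin{equation*}
\prod_{r=1}^k\Big(\sum_lc_l^{(r)}\psi_l\Big)=\sum_{I\in\mathcal I}h_I\psi_I,\qquad h_I:=\prod_{r=1}^kc^{(r)}_{i_r},
\end{equation*}
has the same value and gradient as~$\psi_i^k=\varphi_{a_i}$ at these points. Only tuples of distinct indices appear in the expansion, because the supports are disjoint. Hence~$u_j\cdot h=b_j$ for all~$j$, and~$|h|\leq10^{-k/2}\leq1/10$.

It follows that every~$y$ belongs to at least~$19n/20$ of the sets~$\mathcal G_i$. Moreover, every point of~$\R^d$ belongs to fewer than~$k$ of the sets~$\mathcal D_i$. Averaging Lemma~\ref{adapt} over~$i$ and over the internal randomness yields
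\begin{equation*}
\frac1n\sum_{i=1}^n\P_i(X\in\mathcal D_i)\leq\frac kn+\frac1{20}+\frac1{20}<\frac12,
\end{equation*}
which contradicts~\eqref{big}.
\end{proof}

Suitable points are obtained by random coding. For a probability measure~$\pi$ on~$\R^d$, let
\begin{equation*}
G_k(\pi)=\Big(\int\omega\,d\pi^{\otimes k}\Big)^{-1/k}\geq1.
\end{equation*}
The number~$k\ln G_k(\pi)$ is Gallager's function~\cite{gal} for the Gaussian channel, evaluated at~$k-1$.

\begin{corollary}\label{lowcor}
Let~$A$ be compact and convex, let~$\pi$ be a probability measure on~$A$ and let~$k\geq2$. With~$G=G_k(\pi)$, it holds that~$Q(A)\geq cG/(k^2d\ln(2G))$.
\end{corollary}
\begin{proof}
Let~$n=\lfloor c_0G/\ln(2G)\rfloor$ for a small absolute constant~$c_0$. If~$n<k$, then the assertion follows from~$Q(A)\geq1$. Otherwise, draw~$a_1,\dots,a_n$ independently from~$\pi$. The expectation of~$\sum_I\omega_I$ is at most~$(n/G)^k$. Since~$(100L)^{1/k}\leq C\ln(2G)$, some realization satisfies~\eqref{light} if~$c_0$ is small enough. By convexity~$A_0\subset A$, so Theorem~\ref{lower} applies.
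\end{proof}

\section{Sampling guarantees}\label{impl}
The sampler combines simulated tempering~\cite{mp}, a defensive reference density~\cite{hes} and an artificial atom~\cite{bk}. The analysis treats one component at a time, as in~\cite{glr,mr}. A spectral gap for the whole chain is not required. By the next lemma, it suffices to control the connection between the target level and the atom.

\begin{lemma}\label{exc}
Let~$P$ be a Markov kernel that is reversible for a finite measure~$\Pi$ of total mass~$|\Pi|$, and let~$\mathcal E(f)=\int f(f-Pf)d\Pi$. Let~$o$ be a state with~$\Pi(\{o\})=1$ and let~$S\not\ni o$ be a set with~$z=\Pi(S)>0$. Assume
\begin{equation}\label{hardy}
\textstyle\int_Sf^2d\Pi\leq\Lambda\,\mathcal E(f)\qquad\text{for all }f\in L^2(\Pi)\text{ with }f(o)=0.
\end{equation}
Let~$\epsilon\in(0,1)$. Run the chain from~$o$ until the first time~$T\geq1$ at which it is at~$o$, and let~$V$ be the number of visits to~$S$ before~$T$. With probability~$1\wedge(\epsilon V/\Lambda)$, declare success and return the state at one of these visits, chosen uniformly. Then~$\E T\leq|\Pi|$, success has probability at least~$\epsilon z/(2\Lambda)$, and the law of the output given success is within total variation~$\epsilon$ of~$\Pi|_S/z$.
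\end{lemma}
\begin{proof}
Let~$\bar P$ be the kernel killed at~$o$. For~$r\in(0,1)$, the function~$f=\sum_{j\geq0}r^j\bar P^j\mathbf 1_S$ is nonnegative, vanishes at~$o$ and solves~$f-r\bar Pf=\mathbf 1_S$. Therefore
\begin{equation*}
\textstyle\mathcal E(f)\leq\int_Sf\,d\Pi\leq(z\Lambda\,\mathcal E(f))^{1/2}.
\end{equation*}
Letting~$r\uparrow1$ gives~$\int_S\E_xV\,\Pi(dx)\leq\Lambda z$. By Poincar\'e recurrence, the chain started at almost any~$x\in S$ visits~$S$ infinitely often. Hence~$\P_x(T<\infty)=1$ for almost all~$x\in S$.

Reversibility gives~$\P_o(X_j\in dx,\,T>j)=\P_x(T=j)\Pi(dx)$ for~$x\neq o$ and~$j\geq1$. Summing over~$j$ shows that~$\E_oT\leq|\Pi|$, and that the expected occupation measure of the excursion on~$S$ is~$\Pi|_S$. The Markov property then gives~$\E_oV^2\leq2\int_S\E_xV\,\Pi(dx)\leq2\Lambda z$.

Let~$\delta=\epsilon/\Lambda$. Each visit is returned with probability~$\delta\wedge V^{-1}$, so the subprobability law of the output is bounded above by~$\delta\Pi|_S$. The difference in mass is
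\begin{equation*}
\E_o(\delta V-1)_+\leq\delta^2\E_oV^2/4\leq(\epsilon/2)\delta z,
\end{equation*}
which gives the last two assertions.
\end{proof}

Let~$A\subset B_R$. Fix an integer~$J\geq0$ and a probability density~$q$ on~$\R^d$. Let~$\beta_j=(1+1/d)^{-j}$, let~$\varphi_{a,j}$ be the density of~$N(a,\beta_j^{-1}I_d)$ and assume
\begin{equation}\label{thdef}
\theta:=\inf_{a\in A}\int q\wedge\varphi_{a,J}>0.
\end{equation}
For~$\lambda>0$, define a measure~$\Pi$ on~$\{o\}\cup(\R^d\times\{0,\dots,J\})$ by~$\Pi(\{o\})=1$ and by the density
\begin{equation*}
\Pi_j=(\lambda F)^{\beta_j}\Big/\int\varphi_0^{\beta_j}
\end{equation*}
on level~$j$. From~$(x,j)$, the chain proposes one of~$(x+\xi/\sqrt{d\beta_j},j)$,~$(x,j-1)$ and~$(x,j+1)$ with equal probabilities, where~$\xi\sim N(0,I_d)$. The proposal is accepted by the Metropolis rule with the conventions~$\Pi_{-1}=0$ and~$\Pi_{J+1}=q$. An accepted move to level~$J+1$ leads to~$o$. From~$o$, the chain draws~$x\sim q$ and moves to~$(x,J)$ with probability~$\frac13(1\wedge(\Pi_J(x)/q(x)))$. This chain is reversible for~$\Pi$, and each step uses at most one evaluation of~$U$.

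\begin{theorem}\label{upper}
Let~$\epsilon\in(0,1/4]$. There is an algorithm based on the chain above which samples every mixture~\eqref{set} with at most~$K$ components and centres in~$A$ within total variation~$3\epsilon$, using at most
\begin{equation*}
C\epsilon^{-2}\ln(1/\epsilon)\,d\,(1+R^2)(J+\theta^{-1})(1+JK)
\end{equation*}
evaluations of~$U$. If~$J=0$, then neither the algorithm nor the bound depends on~$K$.
\end{theorem}
\begin{proof}
First suppose~$z:=\lambda Z\leq1$. Let~$S$ be level~$0$, so that~$\Pi|_S=z\mu$, and let~$\nu_i=w_i/Z$. Concavity and subadditivity of~$y\mapsto y^{\beta_j}$ give
\begin{equation}\label{sand}
z\textstyle\sum_i\nu_i\varphi_{a_i,j}\leq\Pi_j\leq\sum_i\varphi_{a_i,j}.
\end{equation}
In particular,~$|\Pi|\leq2+JK$. Let~$f(o)=0$ and write~$f_j=f(\cdot,j)$. With~$\kappa_j$ the density of~$N(0,(d\beta_j)^{-1}I_d)$, it holds that
\begin{align}
3\mathcal E(f)&=\sum_{j=0}^J\frac12\iint(f_j(x)-f_j(y))^2\kappa_j(x-y)\big(\Pi_j(x)\wedge\Pi_j(y)\big)dxdy\nonumber\\
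&\quad+\sum_{j=0}^{J-1}\int(f_j-f_{j+1})^2(\Pi_j\wedge\Pi_{j+1})+\int f_J^2\,(\Pi_J\wedge q).\label{form}
\end{align}
Let~$\mathcal E_a(f)$ be the right-hand side of~\eqref{form} with each~$\Pi_j$ replaced by~$\varphi_{a,j}$. A minimum of sums is at least the sum of the minima, so~\eqref{sand} and~$q\geq zq$ imply
\begin{equation}\label{split}
3\mathcal E(f)\geq z\textstyle\sum_i\nu_i\mathcal E_{a_i}(f).
\end{equation}

Fix~$a\in A$, and let~$m_j$ and~$V_j$ be the mean and variance of~$f_j$ under~$\varphi_{a,j}$. The Metropolis chain for~$N(0,I_d)$ with~$N(0,d^{-1}I_d)$ increments has spectral gap at least~$c/d$~\cite{alpw}. By scaling,~$\sum_jV_j\leq Cd\,\mathcal E_a(f)$. Since~$\varphi_{a,j}\leq\sqrt e\,\varphi_{a,j+1}$, the function~$\varphi_{a,j}\wedge\varphi_{a,j+1}$ has integral at least~$e^{-1/2}$. Integrating constants against this function and against~$\varphi_{a,J}\wedge q$ gives
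\begin{align*}
(m_j-m_{j+1})^2&\leq3\sqrt e\,\Big(V_j+V_{j+1}+\int(f_j-f_{j+1})^2(\varphi_{a,j}\wedge\varphi_{a,j+1})\Big),\\
m_J^2&\leq2\theta^{-1}\Big(V_J+\int f_J^2\,(\varphi_{a,J}\wedge q)\Big).
\end{align*}
Consequently,
\begin{equation*}
\int f_0^2\varphi_a\leq V_0+2J\sum_{j<J}(m_j-m_{j+1})^2+2m_J^2\leq Cd(J+\theta^{-1})\mathcal E_a(f).
\end{equation*}
Together with~\eqref{split}, this proves~\eqref{hardy} with~$\Lambda=Cd(J+\theta^{-1})$.

It remains to deal with the unknown~$Z$. The number~$\lambda_0=(2\pi)^{-d/2}e^{-R^2/2}/F(0)$ satisfies~$\lambda_0Z\in[e^{-R^2/2},1]$. At stage~$l=0,1,\dots$, run~$M=\lceil4\Lambda\epsilon^{-1}\ln(1/\epsilon)\rceil$ independent excursions as in Lemma~\ref{exc} with~$\lambda=2^l\lambda_0$. Stop at the first success.

Let~$l_*\leq R^2$ be the last stage with~$z\leq1$. At this stage~$z>1/2$, so the procedure continues past it with probability at most~$\epsilon$. Given that it stops at a particular excursion up to this stage, the output is within total variation~$\epsilon$ of~$\mu$. The expected number of steps up to the end of stage~$l_*$ is at most~$(1+R^2)M(2+JK)$. Aborting after~$\epsilon^{-1}$ times this number of steps adds at most~$\epsilon$ to the error, by Markov's inequality.
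\end{proof}

\section{Applications}\label{appl}
In this section, Theorem~\ref{upper} is always used with~$\epsilon=1/12$.

\subsection{Convex sets}
\begin{theorem}\label{convex}
Let~$A\subset B_R$ be compact and convex, and let~$D=D(A)$ be given by~\eqref{Ddef}. It holds that
\begin{equation*}
\frac{c\sqrt D}{d\ln(2D)}\leq Q(A)\leq Cd(1+R^2)D.
\end{equation*}
\end{theorem}
\begin{remark}
Thus~$Q(A)$ is polynomial in~$d,R$ if and only if~$D(A)$ is. In the language of information theory,~$\ln D(A)$ is the cutoff rate of the Gaussian channel with inputs in~$A$. By~\cite{gtc}, the example of a sphere shows that convexity cannot be dropped from the lower bound.
\end{remark}
\begin{proof}
Let~$\pi$ attain the minimum in~\eqref{Ddef}. The lower bound is Corollary~\ref{lowcor} with~$k=2$. For the upper bound, let~$\bar\psi=\int\sqrt{\varphi_a}\,\pi(da)$, so that~$\int\bar\psi^2=1/D$ by~\eqref{prod}. Perturbing~$\pi$ towards a point mass shows~$\int\bar\psi\sqrt{\varphi_a}\geq1/D$ for all~$a\in A$. By Cauchy--Schwarz, the probability density~$q=D\bar\psi^2$ satisfies
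\begin{equation*}
D^{-1}\leq\Big(\int\sqrt{q\varphi_a}\Big)^2\leq2\int q\wedge\varphi_a.
\end{equation*}
Theorem~\ref{upper} with~$J=0$ concludes the proof.
\end{proof}

\subsection{Euclidean balls}
Let~$R>0$ and~$t=R^2/d$. Let~$v_*>1$ solve~$v_*+\ln v_*=1+t$ and define
\begin{equation}\label{psidef}
s=1+\frac{v_*\ln v_*}{v_*-1},\qquad
\Psi=\frac12\ln\Big(1+\frac{v_*-1}{s}\Big),\qquad
\gamma=\max\Big\{\frac{1-1/\lfloor s\rfloor}{1-1/s},\frac{s}{\lfloor s\rfloor+1}\Big\}.
\end{equation}
As~$t$ increases from~$0$ to~$\infty$, the number~$s$ increases continuously from~$2$ to~$\infty$.

\begin{theorem}\label{ball}
For all~$d\geq1$ and~$R>0$, it holds that
\begin{equation*}
(2+d+R)^{-C}e^{\gamma d\Psi}\leq Q(B_R)\leq(2+d+R)^Ce^{d\Psi}.
\end{equation*}
\end{theorem}
\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item On~$[k,k+1)$, the two expressions defining~$\gamma$ are monotone in~$s$ and cross at~$s=k+1-1/k$. Hence~$\gamma\geq1-1/(k(k+1))\geq5/6$. Moreover~$\gamma=1$ whenever~$s$ is an integer, which first occurs at~$t\approx5.5$.
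\item As~$t\to0$, it holds that~$v_*=1+t/2+O(t^2)$,~$s=2+O(t)$,~$\Psi=t/8+O(t^2)$ and~$\gamma=1-O(t)$. This gives~\eqref{small}. As~$t\to\infty$, it holds that~$v_*\sim t$,~$s\sim\ln t$ and~$(1-\gamma)\Psi=O(1/\ln t)$. This gives~\eqref{large}.
\item The reference density in the upper bound is Gaussian, so each step of the algorithm takes~$O(d)$ arithmetic operations and random draws. For comparison, the Langevin diffusion has relaxation time~$e^{(1/2+o(1))R^2}$ on the symmetric mixture with two antipodal centres.
\item By Remark~\ref{lowrem}\ref{heavy}, the counterexamples for~$R^2=d/500$ and large~$d$ satisfy the hypothesis of~\cite[Corollary~5.2]{chak}. Their tail-matching proposals (with the constant~$c_U$ there set to~$2$, say) are thus within bounded~$\chi^2$ divergence of the target. A bounded number of draws from the proposal, followed by resampling, would therefore sample~$\mu$. It follows that sampling these proposals to a small constant accuracy also requires~$e^{cd}$ evaluations.
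\end{enumerate}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{ball}]
Both bounds are expressed through one function, which is studied first. For~$v\geq1$, let~$q_v$ be the density of~$N(0,vI_d)$. For~$\beta\in(0,1)$, write~$u=1+\beta(v-1)$. For~$|a|=R$, a Gaussian integral gives
\begin{equation}\label{Hdef}
\int\varphi_a^\beta q_v^{1-\beta}=e^{-dH(\beta,v)},\qquad 2H(\beta,v)=\frac{\beta(1-\beta)t}{u}+\ln u-\beta\ln v.
\end{equation}
By H\"older's inequality,~$H$ is nonnegative and concave in~$\beta$. The same is then true of~$E(\beta)=\min_{v\geq1}H(\beta,v)$. Since
\begin{equation*}
\partial_vH=\frac{\beta(1-\beta)}{2u^2}\Big(\frac{u(v-1)}{v}-\beta t\Big),
\end{equation*}
the minimum is attained at the unique solution~$v>1$ of
\begin{equation}\label{crit}
u(v-1)=\beta tv.
\end{equation}
As~$u\geq\beta v$, this solution satisfies~$u\leq v\leq1+t$. Substitution shows that, whenever~\eqref{crit} holds,
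\begin{equation}\label{vals}
2H=\beta t-(u-1)+\ln u-\beta\ln v,\qquad 2\partial_\beta H=1+t-v-\ln v.
\end{equation}
The pair~$(\beta,v)=(1/s,v_*)$ satisfies~\eqref{crit}. Therefore~$E(1/s)=\Psi$ and~$\partial_\beta H(1/s,v_*)=0$. For~$k=\lfloor s\rfloor$, concavity and nonnegativity give
\begin{equation}\label{round}
E\Big(\frac1k\Big)\geq\frac{1-1/k}{1-1/s}\,\Psi,\qquad E\Big(\frac1{k+1}\Big)\geq\frac{s}{k+1}\,\Psi.
\end{equation}

For the lower bound, let~$k\in\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$ and~$\beta=1/k$, and let~$u,v$ satisfy~\eqref{crit}. Let~$\pi$ be uniform on the sphere of radius~$R$, and let~$M(h)=\int e^{h\cdot a}\pi(da)$. With~$\bar a$ the average of~$k$ independent draws from~$\pi$ and with~$\xi\sim N(0,I_d)$, it holds that
\begin{equation*}
G_k(\pi)^{-k}=e^{-R^2/2}\,\E e^{|\bar a|^2/2}=e^{-R^2/2}\,\E\big[M(\xi/k)^k\big].
\end{equation*}
The spherical average of~$e^{h\cdot a}$ is nondecreasing in the radius. Comparing with~$N(0,(t/u)I_d)$ therefore gives~$M(h)\leq p^{-1}e^{t|h|^2/(2u)}$, where~$p=\P(\chi_d^2\geq ud)$. Since~$1-\beta t/u=1/v$ by~\eqref{crit}, it follows that
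\begin{equation*}
G_k(\pi)\geq p\exp\big(d(\beta t-\beta\ln v)/2\big).
\end{equation*}
The density~$f$ of~$\chi^2_d$ is at least~$c/\sqrt d$ on~$[d,d+1]$, so that
\begin{equation*}
p=u^{d/2}\int_d^\infty e^{-(u-1)y/2}f(y)dy\geq\frac{c}{u\sqrt d}\,u^{d/2}e^{-(u-1)d/2},
\end{equation*}
where the integral has been restricted to~$[d,d+1/u]$. By~\eqref{vals}, this yields
\begin{equation*}
G_k(\pi)\geq \frac{c\,e^{dE(1/k)}}{(1+t)\sqrt d}.
\end{equation*}
In addition,~$k\leq t+3$ and~$\ln G_k(\pi)\leq R^2$. Corollary~\ref{lowcor} and~\eqref{round} now give the lower bound.

For the upper bound, Theorem~\ref{upper} is applied with~$J=0$ and~$q=q_{v_*}$. It suffices to show~$\theta\geq(2+d+R)^{-C}e^{-d\Psi}$. By Pr\'ekopa's theorem, the function~$a\mapsto\int q\wedge\varphi_a$ is logconcave, so only~$|a|=R$ needs to be considered in~\eqref{thdef}. Let~$\beta=1/s$ and let~$\nu$ be the probability measure with density proportional to~$\varphi_a^\beta q^{1-\beta}$. It is Gaussian, with mean in~$B_R$ and covariance at most~$(1+t)I_d$. The quadratic polynomial~$\ell=\ln(\varphi_a/q)$ satisfies~$\nu(\ell)=-d\,\partial_\beta H(1/s,v_*)=0$. Moreover,~\eqref{Hdef} gives
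\begin{equation*}
\int q\wedge\varphi_a\geq e^{-d\Psi}\nu(e^{-|\ell|})\geq e^{-d\Psi-1}p_0,\qquad p_0:=\nu(0\leq\ell\leq1).
\end{equation*}

It remains to bound~$p_0$. Gaussian hypercontractivity gives~$\nu(\ell^4)\leq81\nu(\ell^2)^2$. Since~$\ell$ is centred and nonconstant, both~$\{\ell>0\}$ and~$\{\ell<0\}$ then have probability at least an absolute constant~$c_1>0$. If~$p_0\leq c_1/2$, then~$\ell_+\wedge1$ has variance at least~$c$. In this case, the Gaussian Poincar\'e inequality and~$|\nabla\ell(x)|\leq R+|x|$ imply
\begin{equation*}
c\leq(1+t)\,\nu(|\nabla\ell|^4)^{1/2}p_0^{1/2}\leq(2+d+R)^Cp_0^{1/2}.
\end{equation*}
In either case~$p_0\geq(2+d+R)^{-C}$, which concludes the proof.
\end{proof}

\subsection{A bounded number of components}
The last result shows that the dependence on the weights in~\cite{glr} may be replaced by a linear dependence on~$K$, and that no smaller power of~$K$ is possible.

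\begin{theorem}\label{count}
For all~$d,K,R$, it holds that
\begin{equation*}
Q_K(B_R)\leq CKd^3(1+R^2)\ln^2(2+R).
\end{equation*}
For any~$\epsilon\in(0,1)$, there exists~$C_\epsilon$ such that~$Q_K(B_R)\geq K^{1-\epsilon}/C_\epsilon$ whenever~$d\geq\ln K$ and~$R\geq C_\epsilon\ln K$.
\end{theorem}
\begin{proof}
For the upper bound, take~$J=\lceil2d\ln(2+R^2)\rceil$ and~$q=\varphi_{0,J}$ in Theorem~\ref{upper}. Then~$\beta_JR^2\leq1$, so that~$\theta\geq1/2$.

For the lower bound, fix an integer~$b\geq2$ with~$\ln b/\ln(2b)\geq1-\epsilon/2$. By enlarging~$C_\epsilon$, it may be assumed that~$K\geq2b$. Let~$p=\lfloor\ln K/\ln(2b)\rfloor\leq d$. A sampler in dimension~$d$ gives one in dimension~$p$, by multiplying the target with a standard Gaussian in the remaining coordinates. It thus suffices to work in~$\R^p$.

Apply Theorem~\ref{lower} with~$k=2$ to the~$n=b^p$ points of the grid~$\Delta\{0,\dots,b-1\}^p$, where~$\Delta^2=8\ln(100Ln^2)\leq C\ln K$. Condition~\eqref{light} holds because~$\omega_I\leq e^{-\Delta^2/8}$. The set~$A_0$ is contained in~$(\Delta/2)\{0,\dots,2b-2\}^p$, so it has at most~$K$ elements and lies in the ball of radius~$\Delta b\sqrt p\leq Cb\ln K$. Therefore
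\begin{equation*}
Q_K(B_R)\geq\frac{b^p}{880(p+1)}\geq\frac{K^{1-\epsilon/2}}{880\,b\,(1+\ln K)},
\end{equation*}
which implies the assertion.
\end{proof}

\end{document}
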